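# Replay in fragments: nearly sharp time bounds for consolidating many memories with distance-dependent plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural field model of Blum Moyse and Berry, the neocortex learns slowly because the rate of bounded Hebbian plasticity decays exponentially with distance. Their model stores one memory, made of two distant elements. With several memories, the same rule can link nearby unrelated elements much faster than it links the elements that belong together. We bound the replay time needed to form the correct links without the incorrect ones.

We use their rule on a line, without its forgetting term, for memories with disjoint elements and initially absent links. Consolidation means that the mean weight a neuron receives from another element is at least $\theta$ within a memory and at most $\varepsilon<\theta/2$ between memories. Let $T$ be the learning time at the largest allowed span of a memory, in units of the local learning time.

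If each element is reactivated as a bump about a fixed centre, the worst-case replay time is of order $T^2$ for arbitrarily narrow elements, and at least of order $T\log T$ for elements of fixed width. We construct an externally imposed schedule that reactivates elements in fragments and consolidates any finite number of memories in time $T(\log\log T)^{1+o(1)}$. It combines a rhythm that is independent of the stored associations with one on–off signal per memory. We also prove that no choice of firing patterns achieves $O(T\log\log T)$ in the worst case.

**Keywords:** systems consolidation, replay, distance-dependent plasticity, synaptic saturation, Ruzsa–Szemerédi graphs

## 1. Introduction

The standard consolidation theory assigns complementary roles to two brain structures. The hippocampus records an experience quickly and later replays it, while the neocortex gradually connects the populations that represent its parts (Marr, 1971; McClelland et al., 1995). One explanation for the slowness of the neocortex is anatomical: these populations lie far apart, and connections between them take time to form (Lisman and Morris, 2001).

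Blum Moyse and Berry (2024) built this explanation into a model of three coupled neural fields. A memory is a pair of activity bumps, and each synapse follows a bounded Hebbian rule whose rate decreases with its length. Their simulations reproduce the transfer of one memory from the hippocampus to the neocortex, with the same plasticity rule in every field.

This explanation has a consequence that a single memory does not reveal. The neocortex of the model is slow only at long range. When two memories are replayed together, neighbouring parts of different memories can become linked long before the distant parts of either one. Replaying memories in turn avoids this, but takes a time proportional to their number. It is therefore unclear how far the mechanism extends beyond one memory.

The confusion of simultaneously active assemblies is a classical difficulty (von der Malsburg, 1981). Consolidation models commonly avoid it by reactivating assemblies in succession (Fiebig and Lansner, 2014; Fauth and van Rossum, 2019). Experiments suggest that other schedules deserve study. Schechtman et al. (2021) found that the benefit of a cue during sleep did not depend on whether it was associated with one, two or six items. Ghandour et al. (2019) reported that a hippocampal engram consists of sub-ensembles that are reactivated in sleep. To our knowledge, no bounds have been given on the replay time that distance-dependent plasticity requires for many memories.

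We give such bounds for the rule of Blum Moyse and Berry on a line, without forgetting, for disjoint elements and a criterion on mean synaptic weights. If one memory needs time of order $T$, replay of centred bumps needs order $T^2$ for the worst families of narrow elements. An imposed replay of fragments reduces this to $T(\log\log T)^{1+o(1)}$, whatever the number of memories. A lower bound valid for all firing patterns shows that the exponent $1$ is optimal and that the $o(1)$ cannot be removed.

The construction uses the graphs of Alon et al. (2013). Those authors applied them to scheduling on a shared communication channel, following Birk et al. (1993), which is the closest mathematical precedent that we know. The lower bounds use the counting argument of Johnson (1962) and the triangle removal lemma of Ruzsa and Szemerédi (1978).

## 2. Overview of the model

Without its forgetting term, the plasticity rule of Blum Moyse and Berry (2024, eqs. (13)–(15)) reads

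$$
\frac{\partial s}{\partial t}(x,y,t)=\bigl(1-s(x,y,t)\bigr)\,\frac{A_d}{\sigma_d}\,e^{-|x-y|/\sigma_d}\,r(x,t)\,r(y,t). \tag{1}
$$

Here $s$ is the learning weight and $r\in[0,1]$ is the firing rate. We measure distances in units of $\sigma_d$ and times in units of $\sigma_d/A_d$. A weight that starts at zero then has, at time $S$, the value

$$
s(x,y)=1-\exp\bigl(-e^{-|x-y|}c(x,y)\bigr),\qquad c(x,y)=\int_0^S r(x,t)\,r(y,t)\,dt. \tag{2}
$$

We call $c$ the coactivity. A synapse of length $L$ needs coactivity of order $T=e^L$, whereas a short one needs coactivity of order $1$.

An example shows how the bound $s\le1$ can be exploited. Let each memory consist of an element $A_i\subset[0,1]$ and an element $B_i\subset[L-1,L]$. If elements fire as units, each $A_i$ must fire for a time of order $T$, while sharing only a time of order $1$ with each other $A_j$. For many memories this forces a total time of order $T^2$ (Theorem 1).

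Now cut each element into $b$ equal fragments, and divide time into $b^2$ slots $(u,v)$. In slot $(u,v)$, allow only fragment $u$ of each $A_i$ and fragment $v$ of each $B_i$ to fire.

- Every synapse between $A_i$ and $B_i$ has one slot in which it can learn.
- A synapse between $A_i$ and $A_j$ can learn only if its two fragments have the same number. At most a fraction $1/b$ of these synapses saturate, and the others remain at zero. The same holds for $B_i$ and $B_j$.
- Synapses between $A_i$ and $B_j$ are about as slow as the correct ones. They stay weak if each memory is switched on for a small constant fraction of each slot, independently of the others.

The total time is now of order $T$. Our construction extends this example to memories at arbitrary positions and with different spans.

## 3. Methods

**Memories.** The neocortex is the real line. An *element* is an interval of length at most $1$ and greater than $0$. A *memory* is a pair of elements $(A_i,B_i)$, and its *span* is the diameter of $A_i\cup B_i$. A *family* is a finite set of memories whose elements are pairwise disjoint. Throughout, spans are at most $L\ge3$, and $T=e^L$. By (2), one memory of span $L$ needs time of order $T$.

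**Replay.** A *replay* of duration $S$ is any measurable function $r:\mathbb R\times[0,S]\to[0,1]$. Weights between distinct elements start at zero and are given by (2). The lower bounds do not depend on how $r$ is produced. In particular, they allow hippocampal feedback, adaptation, synaptic depression and arbitrary external currents.

**Faithful consolidation.** The mean weight that a neuron $x$ receives from an element $P$ is

$$
\bar s(x,P)=\frac1{|P|}\int_P s(x,y)\,dy .
$$

Fix constants with $0<2\varepsilon<\theta<1$. A replay is *faithful* if, for every element $P$ and every $x$ in another element,

$$
\bar s(x,P)\ge\theta\ \text{ if $x$ and $P$ belong to the same memory},\qquad
\bar s(x,P)\le\varepsilon\ \text{ otherwise}. \tag{3}
$$

To interpret (3), suppose that an active element $P$ delivers the current $\bar s(x,P)$, and that the firing threshold lies between $2\varepsilon$ and $\theta$. Then $A_i$ recruits all of $B_i$, and the two together recruit no neuron of another memory. We take (3) as the definition of success and do not analyse retrieval in the full three-field system.

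**Concentric replay.** A replay is *concentric* if, at every time, the rate within each element is a nonincreasing function of the distance to its centre. This includes elements that fire as units, and bumps that grow and shrink about fixed centres. Different elements may follow different time courses.

**External stimulation.** The replays that we construct are imposed. With a Heaviside firing function, external currents of both signs can produce them in the field equations, at the cost of a constant factor in duration (Section A.3).

**Forgetting.** A decay of rate at most $\gamma$ changes the weights (2) by at most $\gamma S$, so it only shifts the levels in (3) when $\gamma S$ is small. The particular decay $c_0/s$ of Blum Moyse and Berry is singular at $s=0$ and is not covered.

**Notation.** Logarithms are natural, and $[Q]=\{1,\dots,Q\}$. The positive constants $c_1$ and $C$ depend only on $\theta$ and $\varepsilon$. The constant $C_\delta$ may also depend on $\delta$.

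## 4. Results

We first consider replay of whole elements, then replay in fragments, and finally the limit that applies to every replay. The proofs are in the supplementary text.

### 4.1. Replay of whole elements

**Simultaneous replay.** Blum Moyse and Berry trigger replay with a spatially uniform stimulus. Suppose that such a stimulus makes congruent elements fire with identical profiles. Suppose also that every distance between $A_1$ and $A_2$ is smaller than every distance between $A_1$ and $B_1$. For corresponding points $x\in A_2$ and $x'\in B_1$, equation (2) gives $\bar s(x,A_1)\ge\bar s(x',A_1)$. No duration is then faithful, even for two memories.

**The square law.** Giving each element its own time course makes faithful replay possible, but slow.

**Theorem 1.**

*(a) Consider $n$ memories such that all distances between $A_i$ and $B_i$ are at least $R$, and $A_1\cup\dots\cup A_n$ has diameter at most $D$. Every faithful concentric replay satisfies*

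$$
S\ge c_1\,e^{R}\min\{n,\ e^{R-D}\}.
$$

*(b) Every family of $n$ memories of span at most $L$ has a faithful concentric replay with $S\le C\,T\min\{n,T\}$.*

Taking $A_i\subset[0,1]$ and $B_i=A_i+L-1$ gives $R=L-2$ and $D=1$. The worst-case concentric time for $n$ memories is therefore of order $T\min\{n,T\}$, and it reaches order $T^2$ when elements may be arbitrarily narrow.

For elements of a fixed width, we can place a number of order $L$ of the $A_i$ in $[0,L/2]$. Part (a) then gives a lower bound of order $TL=T\log T$.

### 4.2. Replay in fragments

**A common rhythm.** The next result separates replay into two parts. A gate $g$ decides which neurons are allowed to fire, without reference to the stored associations. A signal $z_i$ switches memory $i$ on and off as a whole, which is the role usually given to the hippocampus.

**Theorem 2.** *Let $\delta>0$, $L\ge3$ and $0<\omega\le1$. There are a duration*

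$$
S\le C_\delta\,T(\log L)^{1+\delta}
$$

*and a gate $g:\mathbb R\times[0,S]\to\{0,1\}$ with the following property. For every family with spans at most $L$ and elements of length at least $\omega$, there are signals $z_i:[0,S]\to\{0,1\}$ such that the replay*

$$
r(x,t)=g(x,t)\,z_i(t)\quad(x\in A_i\cup B_i),\qquad r=0\ \text{ elsewhere},
$$

*is faithful.*

The duration is independent of $\omega$, of the number of memories and of the extent of cortex that they occupy. The signals $z_i$ can be drawn independently at random.

The gate compensates for distance. For most pairs of neurons within distance $L$, the time during which both are allowed to fire is proportional to $e^{|x-y|}$, up to constant factors. The exceptional pairs may be coactive for far longer, but each contributes a weight of at most $1$.

**Arbitrary geometry.** If fragments may be scheduled separately for each memory, no assumption on the incorrect links is needed.

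**Proposition 1.** *Consider $n\ge2$ memories whose elements are disjoint sets of finite positive measure, in any dimension. Replace $e^{-|x-y|}$ in (2) by any nonnegative rate that is at least $1/T$ between the two elements of each memory. For every $\delta>0$ there is a faithful replay with $S\le C_\delta\,T(\log n)^{1+\delta}$.*

**Concentration is necessary.** For crowded families, every replay much shorter than $T^2$ must concentrate its unwanted coactivity on a minority of synapses.

**Proposition 2.** *Take a family as in Theorem 1(a), and any faithful replay, concentric or not, with $S\le n\theta e^R/2$. Choose $i\ne j$, $x\in A_i$ and $y\in A_j$ uniformly at random. Then*

$$
\mathbb E\,c(x,y)\ge\frac{\theta^2e^{2R}}{2S},
\qquad
\mathbb P\bigl(c(x,y)>e^D\bigr)\le2\varepsilon .
$$

### 4.3. A limit for every replay

In the example of Section 2, many memories cost only a constant factor more than one. This is impossible when the memories are staggered along the line.

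**Theorem 3.** *For every $K>0$ there is $L_0=L_0(K,\theta,\varepsilon)$ such that the following holds for $L\ge L_0$ and $0<\omega\le1$. For the family*

$$
A_i=[\,i\sqrt L,\ i\sqrt L+\omega\,],\qquad B_i=A_i+L-1,\qquad 1\le i\le\lfloor\sqrt L/2\rfloor, \tag{4}
$$

*every faithful replay has duration $S>K\,T\log L$.*

Let $S^*(L)$ be the supremum, over all families of span at most $L$, of the infimum of the faithful durations. Since $\log L=\log\log T$, Theorems 2 and 3 give, as $L\to\infty$,

$$
S^*(L)=T(\log\log T)^{1+o(1)}
\qquad\text{and}\qquad
\frac{S^*(L)}{T\log\log T}\longrightarrow\infty . \tag{5}
$$

Both statements also hold when all elements have one fixed width. Table 1 collects the bounds.

| Replay | Element widths | Worst-case faithful duration |
|---|---|---|
| All elements alike | Fixed | No duration suffices |
| Concentric | Fixed | At least of order $T\log T$ |
| Concentric | Arbitrary | Of order $T^2$ |
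| Unrestricted | Fixed or arbitrary | $T(\log\log T)^{1+o(1)}$ |

*Table 1. Replay times on the line, for the weights (2) and the criterion (3), with no limit on the number of memories.*

## 5. Discussion

**Summary.** Making the neocortex slow through distance creates a conflict between memories, because incorrect links can be much shorter than correct ones. Without forgetting and under criterion (3), this conflict can square the consolidation time when elements are replayed as centred bumps. Replay in fragments removes almost all of that cost, and (5) gives the part that remains.

Bounds on synaptic weights are usually studied as a limit on memory (Amit and Fusi, 1994). Here they protect it, since repeated coincidences on a saturated synapse do no further harm. Proposition 2 suggests an observable consequence. If crowded memories are consolidated quickly by such a rule, neighbouring unrelated engrams must be strongly coactive on average, although most of their cell pairs rarely fire together.

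**Future directions.** The bounds are asymptotic and the constants in the construction are large. We claim no numerical advantage at the value $T\approx35$ that corresponds to the simulations of Blum Moyse and Berry. The shortest pulses in Theorem 2 have duration of order $1/\log n$ for $n$ memories, so a finite temporal resolution would eventually limit $n$.

We have not shown that a neural circuit can generate the gate. A hippocampus that supplies the signals $z_i$ would also need its own fast synapses to be protected during replay. Overlapping elements, forgetting that is substantial during consolidation, and a common rhythm for a two-dimensional cortex remain to be studied.

Finally, (5) does not identify the factor that multiplies $T\log\log T$. The upper bound comes from graphs with large induced matchings and the lower bound from triangle removal, so closing the gap may require progress on the Ruzsa–Szemerédi problem.

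## Appendix A. Supplementary text

### A.1. Sparse on–off signals

We begin with a standard random coding estimate. For $0<\beta\le1$, put $Q(\beta)=\lceil e^2/\beta\rceil$.

**Lemma 1.** *If each of $N$ independent trials succeeds with probability at most $1/Q(\beta)$, then the probability of at least $\beta N$ successes is at most $e^{-\beta N}$. Consequently, for every positive integer $N\ge(2/\beta)\log n$, there are $n$ words in $[Q(\beta)]^N$ of which any two agree in fewer than $\beta N$ positions.*

*Proof.* Let $k=\lceil\beta N\rceil$ and $Q=Q(\beta)$. The probability is at most

$$
\binom Nk Q^{-k}\le\Bigl(\frac{eN}{kQ}\Bigr)^k\le e^{-k}.
$$

For the second statement, choose the words independently and uniformly, and sum this bound over the $\binom n2$ pairs. ∎

Divide a time interval of length $Q(\beta)\tau$ into $N$ equal blocks, and each block into $Q(\beta)$ equal pulses. In each block, switch memory $i$ on during the pulse named by the corresponding letter of its word. Each memory is then on for time $\tau$, and any two are on together for time at most $\beta\tau$.

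We call this a *$\beta$-drive with exposure $\tau$*. Its duration does not depend on the number of memories.

### A.2. Replay of whole elements

**A counting inequality.** Let $g_1,\dots,g_n:[0,S]\to[0,1]$ be measurable, and put $I=\sum_i\int g_i$. As in Johnson (1962), the Cauchy–Schwarz inequality gives

$$
\frac{I^2}{S}\le\int\Bigl(\sum_i g_i\Bigr)^2\le I+\sum_{i\ne j}\int g_ig_j . \tag{A.1}
$$

**Proof of Theorem 1(a).** Put $q=\theta/2$, so that $q>\varepsilon$. The *core* of $A_i$ is its central subinterval of length $q|A_i|$. Let $g_i(t)$ be the rate at an endpoint of the core. The rate is at least $g_i$ inside the core and at most $g_i$ in the rest of $A_i$.

For $x\in B_i$, equations (2) and (3), with $1-e^{-a}\le a$, give

$$
\theta\le\bar s(x,A_i)\le q+e^{-R}\int g_i .
$$

Hence $\int g_i\ge H:=qe^R$. For $x$ in the core of $A_j$, with $j\ne i$, they give

$$
\varepsilon\ge\bar s(x,A_i)\ge q\Bigl(1-\exp\bigl(-e^{-D}\textstyle\int g_ig_j\bigr)\Bigr).
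$$

Hence $\int g_ig_j\le H':=e^D\log\frac q{q-\varepsilon}$. Divide (A.1) by $I^2$ and use $I\ge nH$ to obtain

$$
\frac1S\le\frac1{nH}+\frac{H'}{H^2}.
$$

Thus $S\ge\frac12\min\{nH,\ H^2/H'\}$, as claimed. ∎

**Proof of Theorem 1(b).** Let $h=-\log(1-\theta)$. Activating the memories in turn, each for time $hT$, is faithful and takes time $nhT$.

Alternatively, use a $\beta$-drive with exposure $hT$ and $\beta=\min\{1,\varepsilon/(hT)\}$. Every correct weight is at least $\theta$, and every incorrect weight is at most $\beta hT\le\varepsilon$. The duration is $Q(\beta)hT\le CT^2$. ∎

**Proof of Proposition 2.** Now let $g_i(t)$ be the mean rate over $A_i$. For $x\in B_i$ we have $\theta\le\bar s(x,A_i)\le e^{-R}\int g_i$. Therefore $I\ge n\theta e^R\ge2S$, and (A.1) gives

$$
\sum_{i\ne j}\int g_ig_j\ge\frac{I^2}{2S}\ge\frac{n^2\theta^2e^{2R}}{2S}.
$$

Since $\int g_ig_j$ is the mean of $c$ over $A_i\times A_j$, the first claim follows. If $c(x,y)>e^D$, then $s(x,y)>1-e^{-1}>1/2$. The second claim follows from (3) and Markov's inequality. ∎

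### A.3. Construction of the replay in fragments

**Induced matchings.** A matching in a graph is *induced* if its own edges are the only edges among its endpoints. The next lemma is due to Alon et al. (2013); see also Alon and Shraibman (2020). We include a short version of their argument, with the minimum degree condition that we need.

**Lemma 2.** *Let $0<\beta<1$ and $\delta>0$. For every $N_0\ge1$ there is a graph on $N\ge N_0$ vertices, with all degrees at least $(1-\beta)N$, whose edges can be partitioned into $\chi\le C_{\beta,\delta}N_0^{1+\delta}$ induced matchings.*

*Proof.* Fix an integer $b\ge3$ with $b^\delta\ge30$. Let $m$ be the least integer with $m\ge b^4/\beta$ and $b^m\ge2N_0$, and put $V=[b]^m$. Then $|V|$ is at most a constant times $N_0$.

For independent uniform $u,v\in V$, the quantity $\|u-v\|^2$ has mean $\mu=m(b^2-1)/6>m$ and variance at most $mb^4/4$. Join $u$ and $v$ when

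$$
\bigl|\,\|u-v\|^2-\mu\,\bigr|\le m .
$$

There are no loops. By Chebyshev's inequality, at most a fraction $\beta/4$ of the ordered pairs are non-adjacent.

Group the edges $uv$ according to the vector $u+v$. There are at most $(2b)^m$ groups, and distinct edges in a group have no common endpoint. Two edges $uv$ and $u'v'$ in one group satisfy $\|v-u'\|=\|u-v'\|$ and $\|v-v'\|=\|u-u'\|$. The parallelogram law also gives

$$
\|u-u'\|^2+\|u-v'\|^2=\tfrac12\bigl(\|u-v\|^2+\|u'-v'\|^2\bigr)\le\mu+m .
$$

Say that these two edges conflict if some edge of the graph joins them. In that case $u$ is adjacent to one of $u',v'$, say $v'$, and so $\|u-u'\|^2\le2m$. The point $u'$ determines the edge $u'v'$ within the group.

The number of integer vectors of squared norm at most $2m$ is at most

$$
e^{2m}\Bigl(\sum_{j\in\mathbb Z}e^{-j^2}\Bigr)^m<15^m .
$$

Each edge therefore has fewer than $15^m$ conflicts, and greedy colouring splits each group into at most $15^m$ induced matchings. Their total number is at most $(30b)^m\le|V|^{1+\delta}$.

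Finally, delete the vertices that are non-adjacent to more than $\beta|V|/2$ vertices, counting themselves. By Markov's inequality, $N\ge|V|/2\ge N_0$ vertices remain. Each is non-adjacent to at most $\beta N$ vertices, and the matchings remain induced. ∎

**Rounds.** Identify the vertices of this graph with $\mathbb Z_N$ in any way. Orient each matching arbitrarily, and also include its reversal. Every ordered pair of adjacent vertices then belongs to exactly one of $2\chi$ oriented matchings.

A *round* with alphabet size $Q$ has $2\chi Q$ slots $(M,a)$, where $M$ is an oriented matching and $a\in[Q]$. Each neuron has a label $u\in\mathbb Z_N$, a role (left or right), and a word $w:\mathbb Z_N\to[Q]$.

- A left neuron is *open* in slot $(M,a)$ if $M$ contains an arc $(u,v)$ with $w(u+v)=a$.
- A right neuron is open in slot $(M,a)$ if $M$ contains an arc $(v,u)$ with $w(u+v)=a$.

**Lemma 3.** *Two neurons with adjacent labels $u,v$ are open together in exactly one slot if they have opposite roles and their words agree at $u+v$. Otherwise they are never open together.*

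*Proof.* If both are open in $(M,a)$, then $M$ covers $u$ and $v$. Since $M$ is induced, it matches them to each other. Their roles are therefore opposite, and both words equal $a$ at $u+v$. Conversely, opposite roles determine the orientation of the edge $uv$, and hence $M$. The common letter then determines $a$. ∎

For the rest of this section, fix $\beta>0$ and $h>0$ such that

$$
6\beta\le\varepsilon/2,\qquad(1-6\beta)(1-e^{-h})\ge\theta . \tag{A.2}
$$

**Proof of Proposition 1.** Apply Lemma 2 with $N_0=\lceil(2/\beta)\log n\rceil$, and take words $w_1,\dots,w_n$ of length $N$ from Lemma 1. Divide each element into $N$ labelled parts of equal measure. Make $A_i$ left and $B_i$ right, both with word $w_i$. Run one round with alphabet size $Q(\beta)$ and slots of duration $hT$, in which open neurons fire at rate $1$ and the others are silent.

By Lemma 3, each neuron is coactive for time $hT$ with at least a fraction $1-\beta$ of its partner element. In any element of another memory, it is ever coactive with at most a fraction $2\beta$ of the neurons. Condition (3) follows from (A.2). The duration is $2\chi Q(\beta)hT$. ∎

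**Proof of Theorem 2.** Put

$$
\Lambda=\lceil L\rceil,\qquad \beta'=\min\{1,\varepsilon/(48h)\},\qquad N_0=\lceil\beta^{-1}\log(2\Lambda^2)\rceil ,
$$

and take the graph of Lemma 2.

*Labels and cells.* Label the line periodically, with period $\omega$, giving each label in $\mathbb Z_N$ an equal part of each period. A label then occupies at most a fraction $2/N$ of any element. Call $[k,k+1)$ *cell* $k$. Each element meets at most two cells.

*The gate.* There are stages $\ell=0,\dots,\Lambda$. Every slot of stage $\ell$ has exposure $\tau_\ell=he^{\ell+1}$ and duration $Q(\beta')\tau_\ell$. Stage $0$ has one slot, in which all neurons are open.

Stage $\ell\ge1$ has two rounds, numbered $b=0,1$, with alphabet size

$$
Q_\ell=4Q(\beta)(\Lambda+1-\ell)^2 .
$$

It uses words $w_{\ell,k}:\mathbb Z_N\to[Q_\ell]$, with $k$ read modulo $2\Lambda$. In round $b$, cell $k$ is left with word $w_{\ell,k}$ if $\lfloor k/\ell\rfloor+b$ is even. Otherwise it is right with word $w_{\ell,k-\ell}$. Thus, in one of the two rounds, cells $k$ and $k+\ell$ have opposite roles and the same word.

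Set $g=1$ exactly when a neuron is open.

*Choice of words.* Consider cells $k$ and $k+j$, with $1\le j<\Lambda$. If they have opposite roles in a round of stage $\ell>j$, their words form one of the pairs

$$
(w_{\ell,k},\ w_{\ell,k+j-\ell}),\qquad(w_{\ell,k-\ell},\ w_{\ell,k+j}). \tag{A.3}
$$

The indices in each pair are distinct modulo $2\Lambda$, because $0<\ell\pm j<2\Lambda$. Call a position in $\mathbb Z_N$ *bad* for these two cells if one of the pairs (A.3) agrees there for some $\ell>j$. For $j=0$ or $j\ge\Lambda$, no position is bad.

Choose all letters independently and uniformly. For two given cells, positions are bad independently, each with probability at most $\sum_\ell2/Q_\ell\le1/Q(\beta)$. There are fewer than $2\Lambda^2$ choices of $(k\bmod2\Lambda,\ j)$, and $2\Lambda^2e^{-\beta N}\le1$. By Lemma 1, we can fix the words so that every pair of cells has fewer than $\beta N$ bad positions. This choice does not involve the family.

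*Regular pairs.* Call neurons $x,y$ *regular* if their labels are adjacent and the sum of their labels is not bad for their cells. For a fixed $x$ and an element $P$, the neurons of $P$ that are not regular with $x$ carry at most $3\beta N$ labels. They therefore occupy at most a fraction $6\beta$ of $P$.

Let $x,y$ be regular, with cell indices differing by $j\ge0$. By Lemma 3 and the construction:

- They share no slot in any stage $\ell>j$. For $j=0$, this holds because their roles always coincide.
- They share at most two slots in each stage $\ell\le j$.
- They share at least one slot in stage $j$ if $j\le\Lambda$, which holds whenever $|x-y|\le L$.

Let $E(x,y)$ be the total exposure of their shared slots. Since $j-1<|x-y|<j+1$,

$$
e^{-|x-y|}E(x,y)\le\frac{2e^3}{e-1}\,h\le24h,
\qquad
e^{-|x-y|}E(x,y)\ge h\quad\text{if }|x-y|\le L. \tag{A.4}
$$

*The signals.* In every slot of stage $\ell$, define the $z_i$ by a $\beta'$-drive with exposure $\tau_\ell$. A regular pair then has $c=E$ within a memory, and $c\le\beta'E$ between memories.

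By (A.2) and (A.4), every correct mean weight is at least $(1-6\beta)(1-e^{-h})\ge\theta$. Using $s\le1$ on the pairs that are not regular, every incorrect mean weight is at most $6\beta+24h\beta'\le\varepsilon$.

*Duration.* Summing over the slots gives

$$
S=Q(\beta')\,h\Bigl(e+4\chi\sum_{\ell=1}^{\Lambda}Q_\ell\,e^{\ell+1}\Bigr)
\le C\chi\,e^{\Lambda}\sum_{i\ge1}i^2e^{-i}
\le C_\delta\,T(\log L)^{1+\delta}.
$$

This completes the proof. ∎

**Realisation by external currents.** Each schedule above divides time into finitely many pulses, during each of which a neuron is either on or off. Consider the field equation $\partial_tu=-u+I+I_{\rm ext}$ of Blum Moyse and Berry, with Heaviside firing and no forgetting. Starting from rest, their thresholds remain between two positive constants $\kappa_-$ and $\kappa_+$.

Prescribe $u=0$ in the hippocampal fields and during off pulses. During an on pulse, let $u$ rise linearly to $\kappa_++1$ in the first quarter, remain constant, and return to zero in the last quarter. The thresholds, depression variables and weights are then determined successively by linear differential equations. They determine the synaptic current $I$, and we set $I_{\rm ext}=\partial_tu+u-I$.

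Each neuron fires throughout the middle half of its on pulses, and never outside those pulses. Every coactivity thus lies between one half of its scheduled value and that value. Building the schedule with $2h$ in place of $h$ gives a faithful replay.

### A.4. The lower bound for every replay

The proof samples the replay at a small number of random times. It then shows that many memories must each be identified by a short list of these times, and that there are too few such lists. Counting short descriptions in this way is familiar from communication complexity (Babai and Kimmel, 1997).

We use the **triangle removal lemma** (Ruzsa and Szemerédi, 1978): for every $\gamma>0$ there is $\gamma'>0$ such that any graph with $\nu$ vertices and at most $\gamma'\nu^3$ triangles can be made triangle-free by deleting at most $\gamma\nu^2$ edges.

**Short lists.** The last part of the next proof adapts the usual application of this lemma to induced matchings.

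**Lemma 4.** *For all $\alpha,\eta>0$ and $0<\delta<1/2$, there is $J_0$ such that the following holds whenever $n\ge J\ge J_0$. Let $X,Y$ be disjoint sets of size $n$, and give each vertex $v$ a signature $\Pi_v\subset[J]$. Let $G\subset X\times Y$ consist of at least $(2\alpha+\eta)n^2$ pairs whose signatures intersect. Then some vertex $v$ incident to $G$ has a subset $Z\subset\Pi_v$, with $|Z|\le\delta J$, that intersects the signatures of at least $\alpha n$ vertices on the opposite side.*

*Proof.* For each $v$ incident to $G$, build $Z_v$ greedily from the empty set. Add a point $t\in\Pi_v$ whenever more than $n/(\delta J)$ opposite vertices have signatures that contain $t$ and miss the current $Z_v$. Each step covers more than $n/(\delta J)$ new vertices, so $|Z_v|\le\delta J$ at the end.

Suppose that every $Z_v$ intersects fewer than $\alpha n$ opposite signatures. Delete from $G$ all pairs $(x,y)$ for which $Z_x$ intersects $\Pi_y$ or $Z_y$ intersects $\Pi_x$. The remaining graph $G'$ has at least $\eta n^2$ edges. By the stopping rule, for each $t\in\Pi_v$, at most $n/(\delta J)$ neighbours of $v$ in $G'$ have $t$ in their signature.

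Add to $G'$ a third vertex class, made of $\lfloor n/J\rfloor\ge n/(2J)$ copies of each $t\in[J]$. Join every copy of $t$ to every $v\in X\cup Y$ with $t\in\Pi_v$. The resulting graph has between $2n$ and $3n$ vertices, and:

- each edge of $G'$ lies in at least $n/(2J)$ triangles;
- each new edge lies in at most $n/(\delta J)$ triangles;
- there are at most $n^3/(\delta J)$ triangles, since at most $n^2$ new edges meet $X$.

Put $\gamma=\eta\delta/4$. If $J_0$ is large enough, the removal lemma destroys all triangles by deleting at most $\gamma n^2$ edges.

At least $(\eta-\gamma)n^2$ edges of $G'$ survive. They lay in at least $(\eta-\gamma)n^3/(2J)$ distinct triangles, each of which must lose a new edge. The deleted new edges account for at most $\gamma n^3/(\delta J)$ triangles. Hence $\eta-\gamma\le2\gamma/\delta=\eta/2$, which contradicts $\gamma<\eta/8$. ∎

**Proof of Theorem 3.** Put

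$$
n=\lfloor\sqrt L/2\rfloor,\qquad\lambda=e^{2-L},\qquad\rho=e^{\sqrt L-2}.
$$

For large $L$, the intervals (4) are disjoint and the spans are at most $L$. Distances between $A_i$ and $B_i$ are at least $L-2$, so the corresponding learning rates are at most $\lambda$. For $i<j$, distances between $B_i$ and $A_j$ are at most $L-\sqrt L$, so these rates are at least $\rho\lambda$.

Suppose that the theorem fails. Then, for some fixed $K'>0$ and a sequence of values $L\to\infty$, there are faithful replays with $\lambda S\le K'\log n$. Adding a silent period, we may assume that $\lambda S=K'\log n$. All limits below are along this sequence, and no estimate depends on $\omega$.

Fix $\alpha$ with $\varepsilon<\alpha<\theta/2$, and put $\xi=(\alpha-\varepsilon)/3$ and $\eta=(\theta-2\alpha)/3$. Fix also $0<\delta<1/2$ so small that

$$
2K'\delta\log(e/\delta)\le\tfrac12 . \tag{A.5}
$$

*Step 1: sampling.* Sample $n$ neurons independently and uniformly from each element. Independently, let $\Pi$ be a Poisson process of rate $\lambda$ on $[0,S]$. Give each sampled neuron $x$ a signature $\Pi_x\subset\Pi$ by keeping each $t\in\Pi$ with probability $r(x,t)$, independently over neurons and times.

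Say that two sampled neurons *meet* if their signatures intersect. Given their positions, $\Pi_x\cap\Pi_y$ is a Poisson process with intensity $\lambda r(x,t)r(y,t)$. Therefore

$$
\mathbb P(x\text{ meets }y\mid x,y)=1-e^{-\lambda c(x,y)}. \tag{A.6}
$$

Between $A_i$ and $B_i$, this is at least $s(x,y)$. By (3), a sampled pair from these two elements meets with probability at least $\theta$.

*Step 2: few neurons are confused.* Call a sampled neuron of $B_i$ *confused* if it meets at least $\alpha n$ sampled neurons of some $A_j$ with $j>i$. Likewise, call a sampled neuron of $A_j$ confused if it meets at least $\alpha n$ sampled neurons of some $B_i$ with $i<j$.

Fix the position $x$ of a sampled neuron, and one element $P$ occurring in its definition of confusion. Call $y\in P$ *heavy* if $\lambda c(x,y)>\rho^{-1/2}$. A heavy point has $s(x,y)\ge1-e^{-\sqrt\rho}$. By (3), the fraction of heavy points in $P$ is at most

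$$
\frac{\varepsilon}{1-e^{-\sqrt\rho}}\le\alpha-2\xi
$$

for large $L$. By Hoeffding's inequality, the probability that at least $(\alpha-\xi)n$ samples from $P$ are heavy is at most $e^{-2\xi^2n}$.

By (A.6), the expected number of samples from $P$ that meet $x$ without being heavy is at most $n/\sqrt\rho$. This number reaches $\xi n$ with probability at most $1/(\xi\sqrt\rho)$. Summing over $P$ gives

$$
\mathbb P(x\text{ is confused})\le n\Bigl(e^{-2\xi^2n}+\frac1{\xi\sqrt\rho}\Bigr)\longrightarrow0 .
$$

*Step 3: fixing an outcome.* Let $G_i$ be the set of sampled pairs from $A_i\times B_i$ that meet and have no confused endpoint. By Steps 1 and 2, the variable

$$
U=\frac1n\sum_{i=1}^n\frac{|G_i|}{n^2}\in[0,1]
$$

has expectation at least $\theta-o(1)=2\alpha+3\eta-o(1)$.

Put $J=\lceil2K'\log n\rceil$. Chebyshev's inequality gives $\mathbb P(|\Pi|>J)\to0$. For large $L$, we can therefore fix an outcome with $|\Pi|\le J$ and $U\ge2\alpha+2\eta$. In this outcome, at least $\eta n$ indices satisfy $|G_i|\ge(2\alpha+\eta)n^2$. Call these indices *good*, and identify $\Pi$ with a subset of $[J]$.

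*Step 4: counting lists.* For large $L$ we have $n\ge J\ge J_0$. For each good $i$, Lemma 4 gives an unconfused neuron $v_i$ in $A_i$ or $B_i$, and a set $Z_i\subset\Pi_{v_i}$ with $|Z_i|\le\delta J$. This set intersects the signatures of at least $\alpha n$ samples from the other element of memory $i$.

Suppose that two good indices $i<j$ have $Z_i=Z_j$, and that their neurons lie on the same side.

- If $v_i\in B_i$ and $v_j\in B_j$, then $Z_j\subset\Pi_{v_i}$. Hence $v_i$ meets at least $\alpha n$ samples from $A_j$, and is confused.
- If $v_i\in A_i$ and $v_j\in A_j$, then $Z_i\subset\Pi_{v_j}$. Hence $v_j$ meets at least $\alpha n$ samples from $B_i$, and is confused.

Both cases are impossible. A good index is therefore determined by its side and its set $Z_i$, so

$$
\eta n\le2\sum_{k\le\delta J}\binom Jk\le2\Bigl(\frac e\delta\Bigr)^{\delta J}=O(\sqrt n),
$$

where the last step uses (A.5). This is a contradiction as $n\to\infty$. ∎
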